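\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{\bf Max-stable PCA and clustering: sharp dimension-free bounds for H\"usler--Reiss distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian vector, the optimal error of principal component analysis (PCA) can be read off the covariance matrix. The max-stable PCA of Reinbott and Jan{\ss}en is defined by a non-convex problem that involves the whole spectral measure, and no comparable description of its optimal error has been available. We give one for H\"usler--Reiss distributions, the Gaussian family of extreme value theory. In every dimension and for every variogram matrix, the optimal error with $p$ components agrees, up to a factor $C\sqrt{1+\log p}$, with the cost of clustering the variables around $p$ medoids using pairwise tail dependence coefficients. The order of this factor is sharp. It becomes a constant for Brown--Resnick fields with power variograms, and a constant factor also holds for extremal-$t$ distributions. The bounds apply to all measurable encoders and decoders that preserve joint max-stability. We deduce the exact order of the error curve of spatial models. We also obtain a polynomial-time, rank-based estimator which matches the global optimum up to these factors and needs a number of exceedances that is only logarithmic in the dimension.
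\end{abstract}

\section{Introduction}

A dimension reduction method is most useful when one can tell how much it loses, compute it reliably, and estimate it from a limited sample. For classic principal component analysis (PCA), all three tasks rest on one formula. If $X$ is a centered Gaussian vector in $\R^d$ whose covariance matrix has eigenvalues $\lambda_1\geq\ldots\geq\lambda_d$, then
\begin{equation}\label{eq:classic}
\min_{(B,W)\in\R^{d\times p}\times\R^{p\times d}}\E\,|BWX-X|^2=\lambda_{p+1}+\ldots+\lambda_d .
\end{equation}
The value of a non-convex problem is thus a tractable function of pairwise summaries.

For extremes, most versions of PCA keep the linear algebra behind \eqref{eq:classic} and apply it to rescaled or transformed exceedances, see \cite{CooleyThibaud, DreesSabourin, Drees} and the survey \cite{CSW}. Latent linear factor models are studied in \cite{BB1, BB2}. Reinbott and Jan{\ss}en \cite{RJ} took a different route. Their max-stable PCA encodes and decodes by max-linear maps, so that the reconstruction is again max-stable. They characterized the distributions with optimal error zero, and proved that global minimizers of the empirical error are consistent in fixed dimension. This leaves open how large the optimal error is when it does not vanish, and how to get close to it. In \cite{RJ} the problem is attacked by local optimization from random starting values, and related max-linear factorization problems are NP-hard \cite{Shitov, KaraevMiettinen}. Upper bounds for particular max-linear reconstructions of random fields are given in \cite{FalkZott}. We know of no lower bounds for the standard spatial models that hold for all encoders.

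The data analysis in \cite{RJ} contains a hint. For river discharges in the Danube basin, the fitted components correspond roughly to river arms, and the error curve has no clear elbow. This resembles the output of an older and simpler method, due to Bernard, Naveau, Vrac and Mestre \cite{Bernard}, which groups the variables around medoids according to their pairwise extremal dependence.

We prove that, for the standard models, the two methods have nearly the same optimal error. Let $R_p(X)$ be the optimal error of max-stable PCA with $p$ components, and let $\chi_{ki}$ be the tail dependence coefficient of $X_k$ and $X_i$. Our main result implies that every H\"usler--Reiss vector $X$ satisfies
\begin{equation}\label{eq:intro}
\frac{c}{\sqrt{1+\log p}}\,\min_{|I|\leq p}\sum_{k=1}^d\min_{i\in I}(1-\chi_{ki})
\;\leq\; R_p(X)\;\leq\; 2\min_{|I|\leq p}\sum_{k=1}^d\min_{i\in I}(1-\chi_{ki}),
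\end{equation}
where $c>0$ is an absolute constant. The logarithmic factor has the optimal order, and it disappears for the usual spatial models. So \eqref{eq:intro} is a counterpart of \eqref{eq:classic}, with a clustering cost in the place of the eigenvalues. It yields the order of the error curve, an efficient algorithm with a global guarantee, and error bounds in high dimensions.

The proof turns on the question of how a maximum of $p$ convex functions of a Gaussian vector can be almost constant. For affine functions this is the subject of Gaussian anti-concentration and surface area bounds \cite{Ball, Nazarov, CCK}, and our extremal example is modelled on Nazarov's random polytope \cite{Nazarov}. Those bounds depend on the number of affine pieces or on the ambient dimension, both of which can grow with $d$. We remove this dependence by lowering the pieces until their maximum has an exponential tail, and then apply Ehrhard's inequality in the manner of Kwapie\'n \cite{Kwapien} and Paouris and Valettas \cite{PV}. A collision argument limits the number of distant variables that can share components. The final passage to exactly $p$ medoids uses filtering and rounding ideas from \cite{LinVitter, CGTS}.

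Section~\ref{sec:background} collects the background. Section~\ref{sec:def} defines the two optimal errors and shows that nonlinear encoders add nothing. The main results, Theorems~\ref{thm:main}--\ref{thm:single}, are in Section~\ref{sec:properties}. Section~\ref{sec:stats} treats estimation and Section~\ref{sec:spatial} spatial models. All proofs are in the supplement that follows the discussion.

\section{Background}\label{sec:background}

\subsection{Notation and conventions}

We write $[d]=\{1,\ldots,d\}$, $\vee$ and $\wedge$ for componentwise maxima and minima, and $x_+=x\vee0$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set, and $\|\cdot\|_1$ is the norm of $L^1(\R^D)$. Integrals without further specification are Lebesgue integrals over $\R^D$. The $j$th row of a matrix $W$ is $W_j$. Throughout, $\xi$ is a standard Gaussian vector in $\R^D$, $\varphi$ is its density, and $\Phi$ is the univariate standard normal distribution function. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed, and $c_\nu, C_\nu$ depend only on $\nu$.

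\subsection{Max-stable distributions and max-linear maps}

A random vector $X\in[0,\infty)^d$ is max-stable with $1$-Fr\'echet margins if
\[
\P(X\leq z)=\exp\left(-\int\bigvee_{k=1}^d\frac{f_k(y)}{z_k}\,dy\right),\quad z\in(0,\infty)^d,
\]
for non-negative integrable \emph{spectral functions} $f_1,\ldots,f_d$, see \cite{deHaan}. The margins are standard if $\int f_k=1$ for all $k$. For a non-negative matrix $W$, put $(W\diamond X)_j=\bigvee_iW_{ji}X_i$. Then $(X,W\diamond X)$ is max-stable, and $(W\diamond X)_j$ has spectral function $\bigvee_iW_{ji}f_i$.

The \emph{spectral distance} of two components is $\rho(X_k,X_l)=\|f_k-f_l\|_1$. It does not depend on the choice of spectral functions, see \cite{DavisResnick, JNS}. For standard margins,
\[
\rho(X_k,X_l)=2(1-\chi_{kl}),\qquad \chi_{kl}=\lim_{z\to\infty}\P(X_l>z\mid X_k>z)=\int f_k\wedge f_l .
\]

\subsection{H\"usler--Reiss and extremal-$t$ distributions}

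The \emph{H\"usler--Reiss distribution} \cite{HR} with points $x_1,\ldots,x_d\in\R^D$ has spectral functions
\[
f_k(y)=\varphi(y-x_k)=\exp\left(\langle x_k,y\rangle-|x_k|^2/2\right)\varphi(y).
\]
It depends only on the variogram matrix $\Gamma_{kl}=|x_k-x_l|^2$, and every variogram matrix is of this form. These are the finite-dimensional distributions of Brown--Resnick fields \cite{KSH}. With the truncated metric $\delta_{kl}=1\wedge|x_k-x_l|$, we have
\begin{equation}\label{eq:rhodelta}
\tfrac34\,\delta_{kl}\leq\rho(X_k,X_l)=4\Phi(|x_k-x_l|/2)-2\leq2\delta_{kl}.
\end{equation}
Besides $D$, we use the \emph{local Gaussian width} of the points,
\begin{equation}\label{eq:width}
w=\max_{k\in[d]}\;\sup_{r>0}\;\frac1r\,\E\max_{i:\,|x_i-x_k|\leq r}\langle x_i-x_k,\xi\rangle .
\end{equation}
Its square is an intrinsic dimension, which can stay bounded as $d$ and $D$ grow.

The \emph{extremal-$t$ distribution} \cite{Opitz} with $\nu>0$ degrees of freedom and unit vectors $x_1,\ldots,x_d\in\R^D$ has spectral functions $f_k(y)=\langle x_k,y\rangle_+^\nu\,\varphi(y)/\E(\xi_1)_+^\nu$. The case $\nu=1$ is Schlather's model \cite{Schlather}. If $T_{\nu+1}$ is the distribution function of Student's $t$-distribution with $\nu+1$ degrees of freedom, then
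\begin{equation}\label{eq:rhot}
\rho(X_k,X_l)=4T_{\nu+1}\left(\sqrt{\nu+1}\,\frac{|x_k-x_l|}{|x_k+x_l|}\right)-2,
\end{equation}
which lies between $c_\nu|x_k-x_l|$ and $C_\nu|x_k-x_l|$. Both families have standard margins.

\section{Definition of the two optimal errors}\label{sec:def}

Following \cite{RJ}, a pair $(B,W)\in[0,\infty)^{d\times p}\times[0,\infty)^{p\times d}$ encodes $X$ as $W\diamond X$ and reconstructs it as $B\diamond W\diamond X$. Its reconstruction error is
\[
\tilde\rho(B\diamond W\diamond X,X)=\sum_{k=1}^d\rho(B_k\diamond W\diamond X,X_k).
\]

\begin{definition}
Let $X$ be a $d$-variate max-stable vector with standard $1$-Fr\'echet margins and let $1\leq p\leq d$. The \textbf{optimal error of max-stable PCA} and the \textbf{$p$-medoids cost} of $X$ are
\[
R_p(X)=\inf_{(B,W)}\tilde\rho(B\diamond W\diamond X,X),\qquad
M_p(X)=\min_{I\subseteq[d],\,1\leq|I|\leq p}\;\sum_{k=1}^d\min_{i\in I}\rho(X_k,X_i).
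\]
\end{definition}

\begin{remark}
\begin{enumerate}[(i)]
\item Keeping the variables in $I$ and replacing every variable by its medoid is a reconstruction with zero-one matrices. Hence $R_p(X)\leq M_p(X)$.
\item The dissimilarity used in \cite{Bernard} is the $F$-madogram. It equals $\rho/(8+2\rho)$ and so lies between $\rho/12$ and $\rho/8$. All our bounds therefore apply to that clustering cost as well.
\item There is no reverse inequality for general max-stable vectors. If $Z_1,Z_2$ are independent standard Fr\'echet variables and $X=(Z_1,Z_2,(Z_1\vee Z_2)/2)$, as in \cite[Example S2]{RJ}, then $R_2(X)=0<M_2(X)$.
\end{enumerate}
\end{remark}

One might hope to do better than $R_p(X)$ with more flexible maps. This is impossible as long as joint max-stability is retained.

\begin{proposition}\label{prop:rigid}
Let $\phi\colon[0,\infty)^d\to[0,\infty)^p$ and $\psi\colon[0,\infty)^p\to[0,\infty)^d$ be measurable, and suppose that $(X,\phi(X),\psi(\phi(X)))$ is max-stable with $1$-Fr\'echet margins. Then there are non-negative matrices $B,W$ such that $\phi(X)=W\diamond X$ and $\psi(\phi(X))=B\diamond W\diamond X$ almost surely.
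\end{proposition}

\section{Properties of max-stable PCA in the standard models}\label{sec:properties}

For a H\"usler--Reiss vector with points in $\R^D$ and local Gaussian width $w$, put
\begin{equation}\label{eq:tau}
\tau=1+\min\bigl\{\log p,\;\sqrt D,\;w^2\bigr\}.
\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every H\"usler--Reiss vector $X$, of any dimension $d$, satisfies
\[
R_p(X)\leq M_p(X)\leq C\sqrt\tau\,R_p(X),\qquad p=1,\ldots,d.
\]
\end{theorem}

The same number $p$ appears on both sides, there is no additive error, and the variogram matrix is arbitrary. The factor has the right order in $p$, $D$ and $w$ simultaneously.

\begin{theorem}\label{thm:sharp}
For all integers $2\leq N\leq p$ there is a H\"usler--Reiss vector $X$ of dimension $p+1$ with $D\leq\lceil\log^2N\rceil$ and $w^2\leq2\log(N+3)$, such that $M_p(X)>0$ and
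\[
M_p(X)\geq c\sqrt{\log N}\,R_p(X).
\]
\end{theorem}

Taking $N$ as large as the constraints allow, we see that for all $p, D_0,w_0\geq1$ the supremum of $M_p(X)/R_p(X)$ over H\"usler--Reiss vectors with $M_p(X)>0$, $D\leq D_0$ and $w\leq w_0$ is of exact order
\[
1+\min\bigl\{\sqrt{\log p},\;D_0^{1/4},\;w_0\bigr\}.
\]
In the example behind Theorem~\ref{thm:sharp}, one variable is surrounded by $N$ others in almost orthogonal directions. Their rescaled maximum reconstructs it better than any single neighbour does, because a maximum of $N$ independent standard normal variables fluctuates only on the scale $1/\sqrt{\log N}$.

The next result concerns the matrices themselves. In any reconstruction, optimal or not, each variable is already well approximated by a single component.

\begin{theorem}\label{thm:single}
Let $X$ be H\"usler--Reiss and $\Lambda=C\tau$, or let $X$ be extremal-$t$ and $\Lambda=C_\nu$. For an arbitrary pair $(B,W)$ with $p$ components, put $\eps_k=\rho(B_k\diamond W\diamond X,X_k)$.
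\begin{enumerate}[(i)]
\item For every $k\in[d]$ there is a $j\in[p]$ with $\rho(B_{kj}(W\diamond X)_j,X_k)\leq\Lambda\eps_k$.
\item There is a set $I\subseteq[d]$ with $|I|\leq p$ such that $\min_{i\in I}\rho(X_k,X_i)\leq4\Lambda\eps_k$ for all $k\in[d]$.
\end{enumerate}
In particular, every extremal-$t$ vector satisfies $R_p(X)\leq M_p(X)\leq C_\nu R_p(X)$.
\end{theorem}

For H\"usler--Reiss vectors, summing part (ii) gives the factor $\tau$. The improvement to $\sqrt\tau$ in Theorem~\ref{thm:main} comes from an argument that treats all variables together.

\section{Statistics of max-stable PCA in high dimensions}\label{sec:stats}

The theorems above allow us to approximate the global optimum without estimating the spectral measure. Let $Y_i=(Y_{1i},\ldots,Y_{di})^T$, $i\in[n]$, be i.i.d.\ with continuous marginal distribution functions $F_1,\ldots,F_d$. Put $U_{ki}=1-F_k(Y_{ki})$ and $Q_{kl}(u)=\P(U_{l1}>u\mid U_{k1}\leq u)$. If the standardized data lie in the max-domain of attraction of $X$, then $Q_{kl}(u)\to1-\chi_{kl}$ as $u\downarrow0$. For a number $1\leq m\leq n/4$ of exceedances per variable, define the bias
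\[
b_{n,m}=\max_{k,l}\sup_{0<u\leq2m/n}|Q_{kl}(u)-(1-\chi_{kl})|.
\]

Let $E_k\subseteq[n]$ index the $m$ largest values of the $k$th variable, and put $\hat\rho_{kl}=|E_k\triangle E_l|/m$. This is $2(1-\hat\chi_{kl})$ for the usual empirical tail dependence coefficient, and it is a pseudometric. The single-swap local search of Arya et al.\ \cite{Arya} finds, in polynomial time, a set $\hat I$ of at most $p$ medoids whose cost for $\hat\rho$ is at most six times the minimum. Let $(\hat B,\hat W)$ be the zero-one matrices that reconstruct each variable by a $\hat\rho$-nearest element of $\hat I$. We evaluate their error under the law of $X$, with the data held fixed.

\begin{theorem}\label{thm:stats}
Let $X$ be H\"usler--Reiss and $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
\frac1d\,\tilde\rho(\hat B\diamond\hat W\diamond X,X)\leq C\left(\sqrt\tau\,\frac{R_p(X)}d+\frac{\log(2d/\beta)}m+b_{n,m}\right).
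\]
For extremal-$t$ vectors the same holds with $C_\nu$ in place of $\sqrt\tau$.
\end{theorem}

The dimension may thus grow almost exponentially in $m$, and the bias involves only bivariate margins. Uniform deviation bounds for $\hat\chi_{kl}$, as in \cite{BB1}, would give a term of order $\sqrt{\log(d)/m}$. We obtain the faster rate because a constant factor in front of $R_p(X)$ is allowed.

\section{Spatial models}\label{sec:spatial}

Suppose that the variables belong to sites $s_1,\ldots,s_d\in[0,1]^q$ and that, for some $\alpha\in(0,2]$ and $\kappa\geq1$,
\begin{equation}\label{eq:power}
\kappa^{-1}|s_k-s_l|^\alpha\leq|x_k-x_l|^2\leq\kappa|s_k-s_l|^\alpha,\qquad k,l\in[d].
\end{equation}
This covers Brown--Resnick fields with power variograms and extremal-$t$ fields with powered exponential correlation functions. Stationarity is not required.

\begin{corollary}\label{cor:spatial}
Let $X$ be H\"usler--Reiss or extremal-$t$ and assume \eqref{eq:power}. Then
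\[
R_p(X)\asymp\min_{1\leq|I|\leq p}\sum_{k=1}^d\min_{i\in I}|s_k-s_i|^{\alpha/2},
\]
where $\asymp$ means equality up to factors that depend only on $q,\alpha,\kappa$ and, in the second case, $\nu$. If the sites form the grid $\{1/N,2/N,\ldots,1\}^q$, then
\begin{equation}\label{eq:rate}
\frac{R_p(X)}d\asymp p^{-\alpha/(2q)},\qquad1\leq p\leq d/2.
\end{equation}
\end{corollary}

Up to constants, the error curve on a grid is therefore a power law. Doubling the number of components within this range never gains more than a constant factor.

\begin{example}
Let $q=2$ and $x_k=s_k$, which is the Gaussian storm model of Smith. The underlying Gaussian vector $(\langle s_k,\xi\rangle)_k$ has rank two, so classic PCA recovers it exactly with two components. In contrast, on a fine grid the max-stable vector needs of the order of $\eps^{-2}$ components for an average error $\eps$. By Proposition~\ref{prop:rigid}, this holds for every encoder and decoder that preserve joint max-stability.
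\end{example}

\section{Discussion}

For H\"usler--Reiss distributions, the optimal error of max-stable PCA is determined by a clustering cost up to the sharp factor $\sqrt\tau$. For extremal-$t$ distributions the factor depends only on $\nu$. Models of H\"usler--Reiss type are commonly fitted to the Danube data \cite{Asadi}, so this offers an explanation for the river-arm components found in \cite{RJ}. Our constants are large and have not been optimized. The results describe orders of magnitude, and numerical optimization may still bring a worthwhile gain on a given dataset. The medoid solution is a natural starting value for it.

The results also indicate where max-stable PCA can have a large advantage over clustering. This requires structure that the standard spatial models lack, such as the exact max-linear relations characterized in \cite{RJ}. It would be interesting to find a description of $R_p(X)$ that covers both situations, for instance for max-linear transformations of a latent H\"usler--Reiss vector. We also do not know the optimal factor in Theorem~\ref{thm:main} if $2p$ medoids may be used against $p$ components.

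\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{proposition}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\section{Supplementary results}\label{sec:supp}

This section states the steps that lead to Theorem~\ref{thm:main}. They are proved in Section~\ref{sec:suppproofs}. We use the following standard facts.
\begin{enumerate}[(G1)]
\item For $z\geq0$ we have $\frac14e^{-z^2}\leq1-\Phi(z)\leq e^{-z^2/2}$.
\item Let $(A_u)_{u\in\R}$ be convex sets with $(1-\theta)A_u+\theta A_v\subseteq A_{(1-\theta)u+\theta v}$ for all $u,v$ and $\theta\in(0,1)$. Then $u\mapsto\log\P(\xi\in A_u)$ is concave \cite{Prekopa}. If all these probabilities are less than one, then $u\mapsto\Phi^{-1}(\P(\xi\in A_u))$ is concave as well \cite{Ehrhard}. The value $-\infty$ is allowed.
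\item The maximum of $N\geq2$ independent standard normal variables has mean at least $c\sqrt{\log N}$ and variance at most $C/\log N$, see \cite{Chatterjee}. A maximum of $N$ centered normal variables with variances at most one has mean at most $\sqrt{2\log N}$, whatever their dependence.
\end{enumerate}

\subsection{Maxima of affine functions of a Gaussian vector}

Define a continuous loss on $[-\infty,\infty)$ by $L(u)=u$ for $u\geq0$ and $L(u)=(-u)\wedge1$ for $u\leq0$. The first lemma produces an exponential upper tail without increasing the expected loss.

\begin{lemma}\label{lem:prune}
Let $\ell_1,\ldots,\ell_N$ be affine functions on $\R^D$ with distinct gradients. There are $a_1,\ldots,a_N\in[0,\infty]$ such that $\Psi^*=\bigvee_i(\ell_i-a_i)$ satisfies
\[
\E L(\Psi^*(\xi))\leq\E L\Bigl(\bigvee_i\ell_i(\xi)\Bigr)\qquad\text{and}\qquad\P(\Psi^*(\xi)>u)\leq2^{-u-1},\quad u\geq0.
\]
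\end{lemma}

The second lemma converts such an upper tail into a bound on the lower tail.

\begin{lemma}\label{lem:ehrhard}
Let $\psi$ be a maximum of finitely many affine functions and let $t\geq1$. If $\P(\psi(\xi)>u)\leq2^{-u}$ for all $u\geq0$ and $\P(\psi(\xi)>-1)\geq e^{-t}$, then $\E e^{-\psi(\xi)}\leq e^{73t}$.
\end{lemma}

\subsection{Max-linear combinations of Gaussian densities}

In this subsection $f_k=\varphi(\cdot-x_k)$, and $\tau$ is given by \eqref{eq:tau}. For a function $g\geq0$ and $s>0$ we measure how much of $f_k$ is contained in $g$ by
\[
[g]_{k,s}=\left(\int(f_k/g)^{1/s}f_k\right)^{-s}.
\]
This is the power mean of order $-1/s$ of $g/f_k$ under the density $f_k$. It is positively homogeneous and non-decreasing in $g$, non-decreasing in $s$, and at most $\int g$.

\begin{proposition}\label{prop:share}
Let $k\in[d]$ and $0<\eps\leq1/8$. Let $g_1,\ldots,g_p$ be max-linear combinations of $f_1,\ldots,f_d$ with $\|\bigvee_jg_j-f_k\|_1\leq\eps$. There is a probability vector $(\pi_1,\ldots,\pi_p)$ such that, whenever $\pi_j>0$,
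\[
[g_j]_{k,8\eps}\geq\exp(-C_1\eps t_j),\qquad\text{where }t_j=\min\{\tau,\,1+\log(1/\pi_j)\}.
\]
\end{proposition}

So if every component falls short of $f_k$ by $t\eps$ on the logarithmic scale, then $\pi$ is spread over exponentially many components in $t$. The next two lemmas limit the number of separated densities that one reconstruction can nearly contain.

\begin{lemma}\label{lem:sudakov}
Let $0<r\leq1$ and let $K\subseteq[d]$ index at least two points with mutual distances at least $r$. Then $\log\int\bigvee_{k\in K}f_k\geq cr\sqrt{\log|K|}$.
\end{lemma}

\begin{lemma}\label{lem:crowd}
There is a constant $c_1>0$ with the following property. Let $0<r\leq1$, $t\geq1$ and $0<s\leq c_1r/\sqrt t$. Let $l\in[d]$ and $K\subseteq[d]\setminus\{l\}$ be such that the points indexed by $K\cup\{l\}$ have mutual distances at least $r$. If a positive function $h$ satisfies $\|h-f_l\|_1\leq s$ and $[h]_{k,s}\geq e^{-st}$ for all $k\in K$, then
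\[
|K|\leq Ce^{t/4}\,\frac{\|h-f_l\|_1}r .
\]
\end{lemma}

Together, these results bound the number of well separated variables that $p$ components can reconstruct. The coefficient one in front of $p$ is essential for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:pack}
There are constants $c_2,C_2>0$ with the following property. Let $X$ be H\"usler--Reiss, let $(B,W)$ have $p$ components, and let $T\subseteq[d]$ with $|T|\geq2$. For $k\in T$ put $r_k=\min_{l\in T\setminus\{k\}}\delta_{kl}$, and suppose that $\eps_k>0$ satisfies
\[
\rho(B_k\diamond W\diamond X,X_k)\leq\eps_k\leq\frac{c_2r_k}{\sqrt\tau}.
\]
Then
\[
|T|\leq p+C_2\sum_{k\in T}\frac{\eps_k}{r_k}.
\]
\end{proposition}

\section{Proofs}

Whenever a pair $(B,W)$ is given, we write
\begin{equation}\label{eq:gh}
g_j=\bigvee_{i=1}^dW_{ji}f_i,\qquad h_k=\bigvee_{j=1}^pB_{kj}g_j,
\end{equation}
so that $\rho(B_k\diamond W\diamond X,X_k)=\|h_k-f_k\|_1$.

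\subsection{Proofs of main results}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
It suffices to show the following: if $Z=(Y,V)$ is max-stable with $1$-Fr\'echet margins and $V=\psi(Y)$ is a scalar measurable function of $Y$, then $V$ is a max-linear combination of the $Y_j$. We may discard components that vanish almost surely and assume that $V$ does not. For an independent copy $Z'=(Y',V')$ and $a,b>0$,
\begin{equation}\label{eq:stab}
(aZ\vee bZ')/(a+b)\overset d=Z.
\end{equation}
In particular, $V\vee V'=2\psi((Y\vee Y')/2)$ almost surely. Call a pair of points $(y,v),(y',v')$ \emph{reversed} if $y_j<y_j'$ for all $j$ and $v>v'$. If $Z,Z'$ are reversed, then almost surely $V=2\psi(Y'/2)$. This has probability zero, since $V$ has no atoms and is independent of $Y'$. Being reversed is an open condition, so the support $\mathcal S$ of $Z$ contains no reversed pair.

By \eqref{eq:stab}, $(az\vee bz')/(a+b)\in\mathcal S$ for all $z,z'\in\mathcal S$. Taking $z=z'$ and iterating gives $\lambda\mathcal S\subseteq\mathcal S$ for $0<\lambda\leq1$. Hence the cone $\mathcal C=\bigcup_{\lambda>0}\lambda\mathcal S$ is closed under maxima and contains no reversed pair either.

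Put $\gamma_j=\inf\{v/y_j:(y,v)\in\mathcal C,\,y_j>0\}$, and let $(y,v)\in\mathcal C$ have positive entries. Then $v\geq\bigvee_j\gamma_jy_j$. If the inequality were strict, then for each $j$ we could rescale a point of $\mathcal C$ so that its $j$th entry exceeds $y_j$ and its last entry is less than $v$. The maximum of these points would form a reversed pair with $(y,v)$. Thus $V=\bigvee_j\gamma_jY_j$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $(B,W)$ and positive numbers $\eps_k\geq\|h_k-f_k\|_1$. By \eqref{eq:rhodelta} it suffices to find $I\subseteq[d]$ with $|I|\leq p$ and
\begin{equation}\label{eq:goal}
\sum_{k=1}^d\min_{i\in I}\delta_{ki}\leq C\sqrt\tau\sum_{k=1}^d\eps_k .
\end{equation}

\emph{1.} Put $A=\max\{1/c_2,2C_2\}\sqrt\tau$. We build a set $T$ by going through $[d]$ in order of increasing $\eps_k$. If some $l$ already in $T$ has $\delta_{kl}\leq A\eps_k$, we attach $k$ to one such $l$. Otherwise we add $k$ to $T$ and attach it to itself. If $n_l$ is the number of indices attached to $l$, then
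\begin{equation}\label{eq:weights}
\sum_{l\in T}n_l\eps_l\leq\sum_{k=1}^d\eps_k .
\end{equation}
If $|T|\leq p$, then $I=T$ satisfies \eqref{eq:goal}. So assume that $N=|T|-p>0$. Distinct $k,l\in T$ have $\delta_{kl}>A(\eps_k\vee\eps_l)$, so $r_l>A\eps_l$ in the notation of Proposition~\ref{prop:pack}. That proposition applies and shows that the numbers $u_l=2C_2\eps_l/r_l\in[0,1]$ satisfy $\sum_{l\in T}u_l\geq2N$.

\emph{2.} List the two-element subsets of $T$ in order of increasing $\delta$, breaking ties once and for all. Join each $l\in T$ to its partner in the first subset that contains $l$. This partner is at distance $r_l$. The resulting graph has no cycle, because the last edge of a cycle would have been chosen by neither endpoint. We can therefore colour $T$ with two colours so that every element and its partner have different colours. One colour class $T'$ has $\sum_{l\in T'}u_l\geq N$, and in particular $|T'|\geq N$.

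Let $T''$ consist of $N$ elements of $T'$ with the smallest values of $n_lr_l$. Since $0\leq u_l\leq1$, we obtain from \eqref{eq:weights} that
\[
\sum_{l\in T''}n_lr_l\leq\sum_{l\in T'}u_ln_lr_l\leq2C_2\sum_{k=1}^d\eps_k .
\]
The set $I=T\setminus T''$ has $p$ elements and contains the partner of each $l\in T''$. By the triangle inequality, the left side of \eqref{eq:goal} is at most $(A+2C_2)\sum_k\eps_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $N$ is below an absolute constant, any $p+1$ distinct points on a line will do, since $M_p\geq R_p$ and $w\leq1$. So let $N$ be large and $D=\lceil\log^2N\rceil$. Put $v_0=0$ and let $v_1,\ldots,v_N$ be independent copies of $\xi/\sqrt D$, independent of $\xi$. Since $\P(|\xi|^2\leq D/4)\leq e^{-cD}$, the points $v_0,\ldots,v_N$ have mutual distances at least $1/2$ with probability at least $1-(N+1)^2e^{-cD}\geq3/4$.

Let $Z$ be a maximum of $N$ independent standard normal variables, independent of $\xi$, and let $b=\E Z$. Conditioning on $\xi$ shows that $\bigvee_{i=1}^N\langle v_i,\xi\rangle$ has the law of $Z|\xi|/\sqrt D$. By (G3),
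\[
\E\Bigl|\bigvee_{i=1}^N\langle v_i,\xi\rangle-b\Bigr|\leq\E|Z-b|+b\,\E\Bigl|\frac{|\xi|^2}D-1\Bigr|\leq\frac C{\sqrt{\log N}}+\sqrt{\frac{4\log N}D}\leq\frac C{\sqrt{\log N}}.
\]
By Markov's inequality we can fix $v_1,\ldots,v_N$ so that the separation holds and the same bound, with a larger $C$, holds for the expectation over $\xi$ alone.

Index the variables by $0,\ldots,p$. Put $x_i=sv_i$ for $0\leq i\leq N$ and $x_{N+i}=(2i,0,\ldots,0)^T$ for $1\leq i\leq p-N$. For small $s>0$ all distances are at least $s/2$, so $M_p(X)\geq3s/8$. Now keep $X_1,\ldots,X_p$ and reconstruct $X_0$ by $\bigvee_{i=1}^Ne^{|x_i|^2/2-sb}X_i$. This gives
\[
R_p(X)\leq\E\Bigl|\exp\Bigl(s\bigvee_{i=1}^N\langle v_i,\xi\rangle-sb\Bigr)-1\Bigr|\leq\frac{Cs}{\sqrt{\log N}}
\]
for all sufficiently small $s$, by dominated convergence. Finally, the convex hull of any subset of the points has at most $N+3$ vertices, so (G3) yields $w^2\leq2\log(N+3)$.
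\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\emph{(i)} Since $B_{kj}g_j\leq h_k$, we have for every $j$
\[
\|B_{kj}g_j-f_k\|_1=2\int(B_{kj}g_j-f_k)_++1-\int B_{kj}g_j\leq2\eps_k+1-\int B_{kj}g_j .
\]
It remains to bound $\Delta=1-\max_j\int B_{kj}g_j$ from above.

Let $X$ be H\"usler--Reiss. If $\eps_k\geq1/8$, then $\Delta\leq8\eps_k$. Otherwise apply Proposition~\ref{prop:share} to the functions $B_{kj}g_j$ with any $\eps\in(\eps_k,1/8]$. It gives $\Delta\leq1-e^{-C_1\eps\tau}$, and hence $\Delta\leq C_1\tau\eps_k$.

Let $X$ be extremal-$t$. Put $H_i=\bigvee_jB_{kj}W_{ji}$ and $b=\max_iH_i^{1/\nu}$. Then $\Delta\leq1-b^\nu$, so we may assume $b<1$. The function $\psi(y)=\bigvee_iH_i^{1/\nu}\langle x_i,y\rangle_+$ is $b$-Lipschitz, and
\[
\eps_k=\E\bigl|\psi(\xi)^\nu-\langle x_k,\xi\rangle_+^\nu\bigr|\big/\E(\xi_1)_+^\nu .
\]
Fix $y$ orthogonal to $x_k$ and put $\omega(z)=1\wedge|\psi(y+zx_k)-z|$. The Lipschitz property gives $\omega(z)+\omega(z+1)\geq1-b$, so $\int_1^3\omega(z)\,dz\geq1-b$. Moreover, $|v^\nu-z^\nu|\geq c_\nu(1\wedge|v-z|)$ for $v\geq0$ and $z\in[1,3]$. Integrating over $z\in[1,3]$ and then over $y$ with respect to the Gaussian measure yields $\eps_k\geq c_\nu(1-b)$. Therefore $\Delta\leq(1\vee\nu)(1-b)\leq C_\nu\eps_k$.

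\emph{(ii)} Assign each $k$ to one index $j$ as in (i). Let $\bar g_j=g_j/\int g_j$, or any probability density if $g_j=0$. If $k$ is assigned to $j$, then $\|\bar g_j-B_{kj}g_j\|_1=|1-\int B_{kj}g_j|\leq\Lambda\eps_k$, so $\|\bar g_j-f_k\|_1\leq2\Lambda\eps_k$. From each non-empty class choose an element $i$ with the smallest $\eps_i$. Every $k$ in that class has $\|f_k-f_i\|_1\leq4\Lambda\eps_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stats}]
Put $\lambda=\log(4d^2/\beta)$. The left side of the assertion is at most $2$, so we may assume $m\geq6\lambda$. Let $u_k$ be the $m$th smallest of $U_{k1},\ldots,U_{kn}$, so that $E_k=\{i:U_{ki}\leq u_k\}$ almost surely. By the Chernoff bounds, $m/(2n)\leq u_k\leq2m/n$ for all $k$, except on an event of probability at most $2de^{-m/6}\leq2de^{-\lambda}$.

For $k\neq l$ put
\[
Z_{kl}^+=|\{i:U_{ki}<u_k<U_{li}\}|,\qquad Z_{kl}^-=|\{i:U_{li}\leq u_k<U_{ki}\}|.
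\]
Since the margins are uniform, $Q_{kl}=Q_{lk}$. Given $u_k=u$, the two counts are binomial with means $(m-1)Q_{kl}(u)$ and $(n-m)uQ_{kl}(u)/(1-u)$. For $u\geq m/(2n)$ the second mean is at least $3mQ_{kl}(u)/8$. A binomial variable $Z$ with mean $\mu$ satisfies $\E e^Z\leq e^{2\mu}$ and $\E e^{-Z}\leq e^{-\mu/2}$. By Markov's inequality and a union bound, with probability at least $1-(2d+2d^2)e^{-\lambda}\geq1-\beta$ we have, for all $k\neq l$,
\[
Z_{kl}^+\leq2mQ_{kl}(u_k)+\lambda,\qquad Z_{kl}^-\geq\tfrac3{16}mQ_{kl}(u_k)-\lambda,\qquad|Q_{kl}(u_k)-\tfrac12\rho(X_k,X_l)|\leq b_{n,m}.
\]
Order each pair so that $u_k\leq u_l$. Then
\[
Z_{kl}^-\leq|E_l\setminus E_k|=m\hat\rho_{kl}/2=|E_k\setminus E_l|\leq Z_{kl}^++1 .
\]
With $\eta=\lambda/m+b_{n,m}$ it follows that $\hat\rho_{kl}\leq C(\rho(X_k,X_l)+\eta)$ and $\rho(X_k,X_l)\leq C(\hat\rho_{kl}+\eta)$ for all $k,l$. If $I$ attains $M_p(X)$, then
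\[
\tilde\rho(\hat B\diamond\hat W\diamond X,X)\leq C\sum_k\Bigl(\min_{i\in\hat I}\hat\rho_{ki}+\eta\Bigr)\leq C\sum_k\Bigl(\min_{i\in I}\hat\rho_{ki}+\eta\Bigr)\leq C(M_p(X)+d\eta).
\]
Theorems~\ref{thm:main} and~\ref{thm:single} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spatial}]
By \eqref{eq:power} and a volume argument in $\R^q$, the points $x_i$ within distance $r$ of $x_k$ can be covered by $C'(r/\eps)^{2q/\alpha}$ balls of radius $\eps\leq r$, where $C'$ depends only on $q,\alpha,\kappa$. Dudley's inequality \cite{Dudley} bounds the expected maximum in \eqref{eq:width} by
\[
C\int_0^r\sqrt{\log\bigl(C'(r/\eps)^{2q/\alpha}\bigr)}\,d\eps ,
\]
which is proportional to $r$. So $w$ is bounded in terms of $q,\alpha,\kappa$, and Theorems~\ref{thm:main} and~\ref{thm:single} give $R_p(X)\asymp M_p(X)$. By \eqref{eq:rhodelta} and \eqref{eq:rhot}, $\rho(X_k,X_l)\asymp|s_k-s_l|^{\alpha/2}$. This proves the first claim.

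For the upper bound in \eqref{eq:rate}, split $[0,1]^q$ into $\lfloor p^{1/q}\rfloor^q$ equal cubes and choose one site from each cube that contains any. For the lower bound, put $a=(2p)^{-1/q}/3$. The number of sites at distance less than $a$ from a given site is one if $aN\leq1$, and at most $(3aN)^q$ otherwise. In both cases it is at most $d/(2p)$. So at least $d/2$ sites are at distance at least $a$ from any given $p$ medoids.
\end{proof}

\subsection{Proofs of supplementary results from Section~\ref{sec:supp}}\label{sec:suppproofs}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
By dominated convergence, $a\mapsto\E L(\bigvee_i(\ell_i(\xi)-a_i))$ is continuous on the compact set $[0,\infty]^N$. Let $a$ be a minimizer. Comparison with $a=0$ gives the first claim.

If all $a_i$ are infinite, the second claim is trivial. Otherwise, for each $i$ with $a_i<\infty$ let $A_i$ be the open convex set on which $\ell_i-a_i$ is strictly larger than all other lowered functions. Since the gradients are distinct, these sets partition $\R^D$ up to a null set. Put
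\[
G_i(u)=\P(\xi\in A_i,\;\ell_i(\xi)-a_i>u).
\]
Increase $a_i$ by $s>0$. Outside $A_i$ the maximum does not change, and at each point of $A_i$ it decreases by exactly $s$ when $s$ is small. The function $L$ is $1$-Lipschitz, and its left derivative is $1$ on $(0,\infty)$, $-1$ on $(-1,0]$ and $0$ elsewhere. By dominated convergence, the right derivative of the expected loss at $s=0$ equals $-G_i(0)+(G_i(-1)-G_i(0))$. It is non-negative by minimality, so
\[
G_i(0)\leq G_i(-1)/2 .
\]
By (G2), $G_i$ is log-concave. Hence $G_i(u)\leq2^{-u-1}G_i(-1)$ for all $u\geq0$, and we sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ehrhard}]
If $\psi$ is constant, then $\psi>-1$ and the claim is clear. Otherwise $\psi$ is unbounded above, and $F(u)=\Phi^{-1}(\P(\psi(\xi)\leq u))$ is concave by (G2). Put $a=\sqrt{2t}$. By (G1),
\[
1-\Phi(a)\leq e^{-t},\qquad1-\Phi(2a)\geq\tfrac14e^{-8t}\geq2^{-14t}.
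\]
The assumptions thus give $F(-1)\leq a$ and $F(14t)\geq2a$. By concavity, $F(-1-v)\leq a-va/(15t)$ for $v\geq0$. For a standard normal variable $Z$, this reads
\[
\P(-\psi(\xi)-1\geq v)\leq\P\bigl(15t(1+Z/a)\geq v\bigr),\qquad v\geq0.
\]
Therefore $\E e^{-\psi(\xi)}\leq e\,(1+\E e^{15t(1+Z/a)})=e\,(1+e^{71.25t})\leq e^{73t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:share}]
\emph{1.} Define
\[
\Psi_j(y)=\frac1{8\eps}\log\frac{g_j(x_k+y)}{f_k(x_k+y)},\qquad\Psi=\bigvee_j\Psi_j,
\]
so that $[g_j]_{k,8\eps}=(\E e^{-\Psi_j(\xi)})^{-8\eps}$. Each $\Psi_j$ is a maximum of affine functions with gradients among the vectors $(x_i-x_k)/(8\eps)$, where an empty maximum is $-\infty$. Since $8\eps\leq1$, we have $|e^{8\eps u}-1|\geq4\eps L(u)$. The assumption $\E|e^{8\eps\Psi(\xi)}-1|\leq\eps$ therefore gives $\E L(\Psi(\xi))\leq1/4$.

For each gradient that occurs, keep the largest affine function with this gradient and label it with one $j$ for which it occurs in $\Psi_j$. Apply Lemma~\ref{lem:prune} to these functions and discard those lowered by $\infty$. Write the remaining lowered functions as $\ell_i^*(y)=\langle v_i,y\rangle-b_i$. Let $\Psi^*$ be their maximum and $\Psi_j^*$ the maximum of those with label $j$. Then $\Psi_j^*\leq\Psi_j\wedge\Psi^*$, and
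\begin{equation}\label{eq:tail}
\P(\Psi^*(\xi)>-1)\geq\tfrac34,\qquad\P(\Psi^*(\xi)>u)\leq2^{-u-1},\quad u\geq0.
\end{equation}
The numbers $\mu_j=\P(\Psi_j^*(\xi)>-1)$ have sum at least $3/4$. If $\mu_j>0$, then Lemma~\ref{lem:ehrhard} applied to $\Psi_j^*$ gives
\begin{equation}\label{eq:negmom}
\E e^{-\Psi_j(\xi)}\leq\exp\bigl(73\max\{1,\log(1/\mu_j)\}\bigr).
\end{equation}

\emph{2.} We claim that, for a sufficiently large absolute constant $C_0$, the set
\[
J=\{j:\E e^{-\Psi_j(\xi)}\leq e^{C_0\tau}\}
\]
satisfies $\sum_{j\in J}\mu_j\geq1/2$. If $\tau=1+\log p$, then by \eqref{eq:negmom} the set $J$ contains all $j$ with $\mu_j\geq1/(4p)$, and the claim follows.

For the other two cases we first bound the gradients. Since $\ell_i^*\leq\Psi^*$, taking $u=0$ in \eqref{eq:tail} shows that $b_i\geq0$. If $v_i\neq0$, taking $u=b_i+2$ and using (G1) gives $\frac14\exp(-4(b_i+1)^2/|v_i|^2)\leq2^{-b_i-3}$. Hence
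\begin{equation}\label{eq:slope}
|v_i|^2\leq6(b_i+1),\qquad\E e^{-\ell_i^*(\xi)}=e^{b_i+|v_i|^2/2}\leq e^{4b_i+3}.
\end{equation}
It now suffices to show that, for an absolute constant $A\geq2$,
\begin{equation}\label{eq:smallb}
\P\Bigl(\bigvee_{i:\,b_i\leq A\tau}\ell_i^*(\xi)>-1\Bigr)\geq\frac12 .
\end{equation}
Indeed, if $C_0\geq4A+3$, then by \eqref{eq:slope} the labels of all functions in \eqref{eq:smallb} belong to $J$, and the claim follows from a union bound.

Suppose that $\tau=1+w^2$, and let $b\geq2$. If $b<b_i\leq2b$, then $|v_i|\leq4\sqrt b$ by \eqref{eq:slope}, and $\ell_i^*(\xi)>-1$ requires $\langle v_i,\xi\rangle>b/2$. By \eqref{eq:width} and Markov's inequality, this happens for some such $i$ with probability at most $8w/\sqrt b$. The sum of these bounds over $b=A\tau,2A\tau,4A\tau,\ldots$ is at most $28/\sqrt A$. For $A=112^2$, \eqref{eq:smallb} thus follows from \eqref{eq:tail}.

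Suppose that $\tau=1+\sqrt D$. The function $U=(\Psi^*+1)_+$ is Lipschitz, and $\E U(\xi)^2\leq5$ by \eqref{eq:tail}. Let $b(y)=b_i$ for the almost everywhere unique $i$ with $\Psi^*(y)=\ell_i^*(y)$. Almost everywhere on $\{U>0\}$ we have $b(y)\leq\langle\nabla U(y),y\rangle+1$, and almost everywhere on $\{U=0\}$ we have $\nabla U=0$. Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
\E\bigl[b(\xi)\mathbf 1_{\{U(\xi)>0\}}\bigr]\leq1+\E\bigl[U(\xi)(|\xi|^2-D)\bigr]\leq1+\sqrt{10D}\leq4\tau .
\]
So $\P(U(\xi)>0,\,b(\xi)>16\tau)\leq1/4$, and \eqref{eq:smallb} holds with $A=16$.

\emph{3.} Put $\pi_j=\mu_j/\sum_{j'\in J}\mu_{j'}$ for $j\in J$ and $\pi_j=0$ otherwise. Then $\mu_j\geq\pi_j/2$. If $\pi_j>0$, then \eqref{eq:negmom} and the definition of $J$ yield $\E e^{-\Psi_j(\xi)}\leq e^{(73\vee C_0)t_j}$. This is the assertion with $C_1=8(73\vee C_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sudakov}]
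We use that $\int\bigvee_kf_k$ is monotone in the mutual distances, see \cite[Theorem 4.1]{Mourtada}, and recall the short argument. Let $\zeta_k$, $k\in K$, be independent standard normal variables, independent of $\xi$. For $u\in[0,1]$ put
\[
Z_k(u)=\sqrt u\,\langle x_k,\xi\rangle+\sqrt{1-u}\,\frac{r\zeta_k}{\sqrt2}-u\frac{|x_k|^2}2-(1-u)\frac{r^2}4 .
\]
For $\beta>1$, the function $F(z)=(\sum_ke^{\beta z_k})^{1/\beta}$ satisfies $\sum_l\partial_k\partial_lF=\partial_kF$, and $\partial_k\partial_lF\leq0$ for $k\neq l$. Gaussian integration by parts gives
\[
\frac d{du}\E F(Z(u))=-\frac14\sum_{k\neq l}\bigl(|x_k-x_l|^2-r^2\bigr)\,\E\,\partial_k\partial_lF(Z(u))\geq0 .
\]
Compare $u=1$ with $u=0$, let $\beta\to\infty$, and apply Jensen's inequality. With $b=\E\bigvee_k\zeta_k$ we obtain $\log\int\bigvee_kf_k\geq rb/\sqrt2-r^2/4$. Since $b\geq\pi^{-1/2}$ and $r\leq1$, this is at least $rb/4$, and (G3) finishes the proof.
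\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
We may assume that $K$ is not empty. The assumption on $h$ means that
\begin{equation}\label{eq:mom}
\int(f_k/h)^{1/s}f_k\leq e^t,\qquad k\in K.
\end{equation}
We show that $\|h-f_l\|_1\geq cre^{-t/8}$ and that $|K|\leq e^{t/8}$. These two bounds imply the lemma.

\emph{1.} Fix $k\in K$, put $a=\sqrt t/4$, and define
\[
E=\{y:\langle y-x_k,x_k-x_l\rangle\geq a|x_k-x_l|\},\qquad E'=\{h<e^{-ar/2}f_k\}.
\]
On $E$ we have $f_l\leq e^{-ar}f_k$, and $\int_Ef_k\geq\frac14e^{-t/16}$ by (G1). If $c_1\leq1/32$, then $ar/(2s)\geq4t$, so \eqref{eq:mom} and Markov's inequality give $\int_{E'}f_k\leq e^{-3t}\leq\frac18e^{-t/16}$. On $E\setminus E'$,
\[
h-f_l\geq e^{-ar/2}(1-e^{-ar/2})f_k\geq e^{-(t+1)/16}\,\frac r{16}\,f_k .
\]
Integration over $E\setminus E'$ yields $\|h-f_l\|_1\geq cre^{-t/8}$.

\emph{2.} Suppose that $K$ has a subset $K'$ with $N=\lceil e^{t/8}\rceil$ elements. Then $N\geq2$ and $t/8\leq\log N\leq t$. Pointwise,
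\[
\bigvee_{k\in K'}f_k\leq h^{1/(1+s)}\Bigl(\sum_{k\in K'}(f_k/h)^{1/s}f_k\Bigr)^{s/(1+s)} .
\]
H\"older's inequality, \eqref{eq:mom} and $\int h\leq1+s$ give
\[
\log\int\bigvee_{k\in K'}f_k\leq s+s(t+\log N)\leq3st\leq3c_1r\sqrt t .
\]
By Lemma~\ref{lem:sudakov}, the left side is at least $cr\sqrt{t/8}$. This is a contradiction if $c_1$ is small enough. Hence $|K|\leq N-1\leq e^{t/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
Put $C_3=\max\{16,2C_1+2\}$, $c_2=\min\{1/8,\,c_1/(2C_3)\}$ and $\eta=c_2/\sqrt\tau$. We use the notation \eqref{eq:gh}.

\emph{1.} For $k\in T$ we have $\eps_k\leq1/8$. Apply Proposition~\ref{prop:share} to the functions $B_{kj}g_j$ with $\eps=\eps_k$. It gives a probability vector $(\pi_{kj})_j$ and numbers $t_{kj}\in[1,\tau]$ such that, whenever $\pi_{kj}>0$,
\begin{equation}\label{eq:pi}
\pi_{kj}\leq e^{1-t_{kj}},\qquad[B_{kj}g_j]_{k,8\eps_k}\geq e^{-C_1\eps_kt_{kj}}.
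\end{equation}
Let each $k\in T$ choose a component with law $(\pi_{kj})_j$, independently. There are only $p$ components, so at least $|T|-p$ unordered pairs make the same choice. Taking expectations,
\begin{equation}\label{eq:collisions}
|T|-p\leq\sum_{l\in T}\;\sum_{k\in T\setminus\{l\}:\,r_k\geq r_l}P_{kl},\qquad P_{kl}=\sum_j\pi_{kj}\pi_{lj}.
\end{equation}
If $P_{kl}>0$, let $\theta_{kl}\in[2,2\tau]$ be the minimum of $t_{kj}+t_{lj}$ over all $j$ with $\pi_{kj}\pi_{lj}>0$. Since $\sum_j\sqrt{\pi_{kj}\pi_{lj}}\leq1$, it follows from \eqref{eq:pi} that
\begin{equation}\label{eq:Pkl}
P_{kl}\leq\max_j\sqrt{\pi_{kj}\pi_{lj}}\leq e^{1-\theta_{kl}/2}.
\end{equation}

\emph{2.} Fix $l\in T$. For integers $a\geq0$ and $t\geq2$ put $r=2^ar_l$ and
\[
K_{a,t}=\bigl\{k\in T\setminus\{l\}:\;P_{kl}>0,\;r\leq r_k<2r,\;\lceil\theta_{kl}\rceil=t\bigr\}.
\]
Suppose that this set is not empty. We check the assumptions of Lemma~\ref{lem:crowd} with $h=h_l$ and $s=C_3\eta r$. We have $r\leq1$, and $t\leq3\tau$ gives $s\leq c_1r/\sqrt t$. By the definition of $r_k$, the points indexed by $K_{a,t}\cup\{l\}$ have mutual distances at least $r$. Also $\|h_l-f_l\|_1\leq\eps_l\leq\eta r\leq s$.

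Let $k\in K_{a,t}$ and let $j$ attain $\theta_{kl}$. By \eqref{eq:pi} and $B_{kj}g_j\leq h_k$,
\[
B_{lj}\int g_j\geq e^{-C_1\eps_lt_{lj}},\qquad B_{kj}\int g_j\leq1+\eps_k\leq e^{\eps_k}.
\]
Consequently $h_l\geq B_{lj}g_j\geq e^{-C_1\eps_lt_{lj}-\eps_k}B_{kj}g_j>0$. We have $\eps_k\vee\eps_l\leq2\eta r$, and in particular $8\eps_k\leq s$. Using \eqref{eq:pi} once more,
\[
[h_l]_{k,s}\geq\exp(-C_1\eps_lt_{lj}-\eps_k-C_1\eps_kt_{kj})\geq\exp\bigl(-2\eta r(C_1t+1)\bigr)\geq e^{-st}.
\]
Lemma~\ref{lem:crowd} now gives
\begin{equation}\label{eq:Kat}
|K_{a,t}|\leq Ce^{t/4}\,2^{-a}\,\frac{\eps_l}{r_l}.
\end{equation}

\emph{3.} By \eqref{eq:Pkl} and \eqref{eq:Kat}, the inner sum in \eqref{eq:collisions} is at most
\[
\sum_{a\geq0}\sum_{t\geq2}|K_{a,t}|\,e^{3/2-t/2}\leq C\,\frac{\eps_l}{r_l}\sum_{a\geq0}2^{-a}\sum_{t\geq2}e^{-t/4}\leq C_2\,\frac{\eps_l}{r_l}.
\]
Summing over $l\in T$ proves the proposition.
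\end{proof}

\end{document}
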